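# Generic Nonexistence of Explicit Solutions for Nonquadratic Dynamic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let any concave, real-analytic, nonquadratic term be added to the reward of a discounted quadratic dynamic programming problem. For all but countably many discount factors and almost all coefficients of the quadratic part, it is shown that neither the value function nor any component of the optimal rule satisfies an algebraic partial differential equation near a stable steady state. Hence, they have no closed form. For regulator problems with a fixed nonlinearity in the reward or the dynamics, the conclusion holds for every discount factor in $(0,1)$ and almost all linear-quadratic data. Closed forms are also excluded, without exceptional parameters, for a class of globally stable polynomial problems with a bilinear cross term.

**Key Words.** Dynamic programming, discrete-time control theory, closed-form solutions, hypertranscendence, resonances.

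## 1. Introduction

Sutherland, Wolkowicz, and Zeidan (Ref. 1) solved the concave quadratic dynamic programming problem with a symmetric cross term by one formula, valid for all coefficients. A few nonquadratic models can also be solved exactly (Refs. 2 and 3), and solvable examples can be built by choosing the decision rule first (Ref. 4). These depend on a special fit between the parts of the model. It is therefore natural to ask which terms can be added to the general quadratic reward without losing explicit solvability.

We show that, among concave analytic terms, only quadratic ones can. Every other term, in any number of variables, makes the value function and all its partial derivatives algebraically independent near a stable steady state, for all but countably many discount factors and almost all quadratic coefficients. A similar result holds for the linear-quadratic regulator. The conclusion is peculiar to discrete time, since a continuous-time value function satisfies a Hamilton–Jacobi equation.

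Results of this kind are known in one variable for the conjugacy equations of rational maps (Refs. 5 and 6) and for linear functional equations (Refs. 7 and 8). The Bellman equation is nonlinear, has several variables, and evaluates the unknown function at an unknown argument. In control theory, closed forms have recently been excluded for nonlinear optimal controllers in Witsenhausen's two-stage problem (Ref. 9).

Our proof uses the power series method of Al'brekht (Ref. 10), Hurwitz's observation that a differential equation restricts the denominators of a series (Ref. 11), and Poincaré's idea that resonances obstruct integrability (Ref. 12). The main step is a sign argument, which shows that no cancellation removes the resonances, whatever the added term.

Section 2 states the main results, and Section 3 develops the Taylor series of the solution. Section 4 shows that nonvanishing resonant terms exclude all algebraic differential equations. Section 5 proves that these terms do not vanish. Section 6 treats individual polynomial problems by a different method.

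## 2. Dynamic Programming Problem

Given $x_0\in\mathbb R^n$ and $0<\delta<1$, the problem is to maximize $\sum_{t\ge0}\delta^t r(x_t,x_{t+1})$, where

$$r(x,y)=q(x,y)+N(x,y), \tag{1}$$

$$q(x,y)=\tfrac12x'Ax+x'By+\tfrac12y'Cy+D'x+E'y. \tag{2}$$

A prime denotes transposition. The Hessian of $q$ is negative definite, and $N$ is concave and real analytic on $\mathbb R^n\times\mathbb R^n$. The matrices $A,C$ are symmetric, but $B$ need not be. The value function $V$ is finite and concave, and

$$V(x)=\max_y\,[r(x,y)+\delta V(y)]. \tag{3}$$

The unique maximizer $y=h(x)$ is the optimal rule. A point $z$ with $h(z)=z$ is a steady state. It is *stable* if the quadratic approximation of $r$ at $(z,z)$ gives a linear rule whose matrix $S$ has spectral radius $\rho(S)<1$.

**Definition 2.1.** A smooth ($C^\infty$) function $\phi$ is *hypertranscendental at $z$* if no nonzero polynomial in $x$, $\phi$, and finitely many partial derivatives of $\phi$ vanishes identically near $z$. The same term is used for formal power series.

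By a *closed form* we mean an analytic function whose derivatives generate a field of finite transcendence degree. This class contains the algebraic and elementary functions, and the error, Bessel, hypergeometric, and elliptic functions, though not the gamma function. It is closed under arithmetic, composition, taking primitives, and solving nonsingular implicit equations (see Refs. 13 and 14). A hypertranscendental function is not a closed form. If it is analytic on a connected neighborhood of $z$, it is not a closed form on any open part of that neighborhood.

**Theorem 2.1.** Let $N$ be concave and real analytic, and not a polynomial of degree at most two. There is a countable set $\Delta\subset(0,1)$, bounded away from 1, such that the following holds for each $\delta\notin\Delta$ and almost every $q$. If $V$ is smooth near a steady state $z$, in particular if $z$ is stable, then $V$ and each component of $h$ are hypertranscendental at $z$.

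If $N_{xy}(z,z)$ is symmetric for all $z$, this also holds for almost every $q$ with symmetric $B$.

The equations excluded here may depend on the data in any way. Neither exceptional set can be dropped. If $y=S_0x+R_0$ is optimal for $q_0$, it remains optimal for $q_0-\|y-S_0x-R_0\|^4$. If $N=\cos x-\delta_0\cos y-x^2-y^2$, the cosines telescope when $\delta=\delta_0$, and the rule is then linear for every $q$.

The second result concerns regulators with state $x\in\mathbb R^n$ and control $u\in\mathbb R^k$, where $n,k\ge1$. The Bellman equation is

$$V(x)=\max_u\,[q(x,u)+N(x,u)+\delta V(Fx+Gu+f(x,u))]. \tag{4}$$

Here $q$ is a quadratic form, and $N,f$ are analytic near the origin, with terms of degree at least three and at least two, respectively. No concavity is assumed. A *local solution* is a pair $V,h$, smooth near $0$, such that $h(0)=0$ and (4) holds with $u=h(x)$ as a nondegenerate local maximizer.

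**Theorem 2.2.** Suppose that $N$ and $f$ are not both zero. For every $\delta\in(0,1)$ and almost every $(F,G,q)$, every local solution of (4) has $V$ and each component of $h$ hypertranscendental at $0$.

## 3. Taylor Series of the Solution

Both problems can be written in the form (4). At a steady state of (3), we have $r_x=p$ and $r_y=-\delta p$, where $p=\nabla V(z)$. Move the origin to $z$ and delete the affine parts of $r$ and $V$. This gives (4) with $F=0$, $G=I$, $f=0$, and with $N$ replaced by its Taylor terms of degree at least three. For the regulator, $\nabla V(0)=\delta F'\nabla V(0)$, so $\nabla V(0)=0$ for almost every $F$.

We may therefore write

$$V(x)=\tfrac12x'Px+W(x),\qquad h(x)=Lx+v(x),$$

where $W$ begins in degree three and $v$ in degree two. Let $S=F+GL$, and let $-K^{-1}$ be the Hessian in $u$ of the bracket in (4) at the origin. The quadratic terms of (4) give

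$$q(x,u)+\tfrac12\delta(Fx+Gu)'P(Fx+Gu)=\tfrac12x'Px-\tfrac12(u-Lx)'K^{-1}(u-Lx). \tag{5}$$

Thus $(S,G,L,K,P)$ determine $(F,G,q)$, and we use them as parameters. In problem (3), $G=I$ and $L=S$.

What remains of (4) is

$$W(x)=\operatorname{stat}_v\,[-\tfrac12v'K^{-1}v+\Psi(x,v)], \tag{6}$$

$$\Psi=N+\delta y'Pf+\tfrac12\delta f'Pf+\delta W(y+f),\qquad y=Sx+Gv. \tag{7}$$

Here stat denotes the stationary value, and $N,f$ are evaluated at $(x,Lx+v)$. Equivalently,

$$v=K\Psi_v,\qquad W=\Psi-\tfrac12\Psi_v'K\Psi_v. \tag{8}$$

These formal equations make sense for every symmetric $K$, even a singular one. An integer subscript on $W,v,N$, or $f$ denotes the homogeneous part of that degree.

**Lemma 3.1.** For $m\ge3$,

$$W_m(x)-\delta W_m(Sx)=R_m(x), \tag{9}$$

$$v_{m-1}(x)=\delta KG'(\nabla W_m)(Sx)+T_m(x). \tag{10}$$

The coefficients of $R_m,T_m$ are polynomials in $\delta$, the parameters, and the coefficients of $N,f,W_3,\dots,W_{m-1}$.

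**Proof.** The series $\Psi$ begins in degree three, and $v$ in degree two. Hence, the first equation in (8) determines $v_l$ from $W_3,\dots,W_{l+1}$, and gives (10). In the second equation, each term other than $\Psi(x,0)$ involves only $v_l$ with $l\le m-2$ and $W_l$ with $l\le m-1$ in degree $m$. In $\Psi(x,0)$, the form $W_m$ enters that degree only as $\delta W_m(Sx)$. □

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the eigenvalues of $S$. The operator on the left of (9) has eigenvalues $1-\delta\lambda^\nu$, where $\nu$ ranges over the multi-indices with $|\nu|=m$. For almost every $S$ none of these vanishes. The formal solution is then unique, and its coefficients are rational in $S$.

**Lemma 3.2.** If $K$ is positive definite and $\rho(S)<1$, the series converge to a local solution. In problem (3), $V$ and $h$ are analytic near every stable steady state.

**Proof.** Choose a norm on $\mathbb C^n$ with $\|S\|<1$. Scale $x,v$ by $\epsilon$ and $W$ by $\epsilon^2$, so that $N,f$ become $O(\epsilon)$. Let $W$ range over a small ball in the space of bounded holomorphic functions on the unit ball which have no terms of degree below three.

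For small $v$, Eq. (7) evaluates $W$ only on a smaller ball, where Cauchy's estimates control its derivatives. Thus $v=K\Psi_v$ has a unique small solution, and the right side of (6) is a holomorphic function of $W$. Its derivative is $\delta$ times a composition operator, and its value at $W=0$ is $O(\epsilon)$. For small $\epsilon$ it is a contraction, whose fixed point is the required solution.

In problem (3), the resulting paths converge to $z$ and satisfy the first-order and transversality conditions. By concavity, they are optimal (compare Ref. 1, Lemma 3.3). □

**Definition 3.1.** Let $S=sI$ with $s=\delta^{-1/m}$. Equation (9) determines $W_3,\dots,W_{m-1}$, while its left side vanishes in degree $m$. The corresponding $R_m$ is the *resonant form* $R_m^*$.

The coefficients of $R_m^*$ are polynomial in the remaining parameters. In problem (3), they are also analytic in $z$. Although $s>1$, these forms give information about stable problems, because the solution depends rationally on $S$.

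## 4. Resonances and Differential Equations

Let $J$ be an infinite arithmetic progression of integers $m\ge3$, and put

$$H_\nu=\{\lambda\in(0,\infty)^n:\delta\lambda^\nu=1\}.$$

In logarithmic coordinates, $H_\nu$ is a hyperplane.

**Lemma 4.1.** Let $\chi(\nu,\lambda)$ be a polynomial in $2n$ variables. If $\chi(\nu,\cdot)$ vanishes on $H_\nu$ whenever $|\nu|\in J$ is sufficiently large, then $\chi=0$.

**Proof.** Let $d$ be the difference of $J$, and fix $\nu$ with $|\nu|\in J$. Choose $w\in\math
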